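# Finite-Horizon Covariance Control: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Goldshtein and Tsiotras on steering a controllable discrete linear time-varying system between two Gaussian distributions with minimum expected control effort. Their controller is determined by a symmetric matrix $\Lambda$ that solves an algebraic equation. We show that the extra cost of any competing causal controller is the expectation of one explicit quadratic form. Under the second-order condition on $\Lambda$ imposed in the original proof, which cannot be omitted, this form is positive definite. The controller is then the unique optimum, even among nonlinear and randomized laws. The argument uses no Riccati equation and no differentiation, and it allows singular dynamics and covariances. When the initial covariance and the state matrices are nonsingular, the same identity gives a necessary and sufficient condition for such a $\Lambda$ to exist, and shows that it is unique.

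## I. Introduction

This paper concerns a fully observed discrete linear system driven by white Gaussian noise. Its state must be brought from one Gaussian distribution to another in a fixed number of steps, at the least expected input energy.

Covariance control began with the steady-state assignment problem [2]. The finite-horizon problem was studied in continuous time in [3], and in discrete time in [4], with full control authority, and in [5], with a relaxed terminal constraint. Goldshtein and Tsiotras [1, Theorem 1] treated the exact terminal constraint for a general controllable system. They separate the mean from the covariance, split the system into diffusion-less subsystems, assume a linear law for each, and differentiate a Lagrangian with respect to the gains. The existence of the multiplier $\Lambda$ is left open.

The closest later work is that of Liu, Rapakoulias and Tsiotras [6], who assume invertible state matrices and a positive definite initial covariance, and also allow a running state cost. They prove optimality among all history-dependent laws by completing squares along a Riccati recursion, with an adjoint recursion and a closed-loop Gramian for the mean. Under a range condition on the noise, they obtain existence and uniqueness from an analysis of the Riccati flow, a Jacobian computation, a properness argument and Hadamard's global inverse function theorem. Another route uses lossless semidefinite relaxations [6]–[8]. The reachable covariances are described in [9], and the reduction of optimal history-affine laws to state feedback is studied in [10].

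*Main Contribution:* We prove the theorem of [1] by expanding two squares whose cross terms cancel (Proposition 1 and Theorem 1). The proof needs no recursion, no linear ansatz and no separate mean problem. Its hypotheses are those of [1]: controllability, and a solution $\Lambda$ that satisfies the second-order condition. That condition appears in the proof in [1], as (44), but not in the statement. Section V shows that the statement is false without it.

For nonsingular state matrices and initial covariance, the same identity settles existence and uniqueness of $\Lambda$ (Theorem 2). This recovers the minimum-effort case of the result of [6] and replaces its range condition by a necessary and sufficient one. Running state costs are not treated here.

The controller and the equation for $\Lambda$ are due to [1], and the ideas behind our proofs are classical. Certifying an optimum by a multiplier goes back at least to [11], and our identity is a stochastic analogue of the one used for trust-region problems [12]. Causality is used as in the stochastic maximum principle [13]. Maximizing a dual function is a standard way to find a multiplier; see [14] for a recent application to steering. What we add is the direct application of these ideas to the terminal state, where the problem needs no further machinery. No result from the cited works is used in the proofs.

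Throughout, $|\cdot|$ is the Euclidean norm, $\mathrm{Tr}$ is the trace, and $\succ$, $\succeq$ denote the ordering of symmetric matrices. Section II states the problem and Section III contains the main proofs. Section IV derives the LQG and state-feedback forms, and Section V gives two examples.

## II. Problem Statement

### A. Problem Formulation

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N, \tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ and $w_0,\dots,w_N\sim\mathcal N(0,I)$ are independent.

A control is a square-integrable random vector $U=(u_0^\top,\dots,u_N^\top)^\top$. We call it *causal* if

$$\mathbb E[u_kw_j^\top]=0\qquad\text{for all } j\ge k. \tag{2}$$

Every finite-energy feedback law based on $x_0,\dots,x_k$, whether linear, nonlinear or independently randomized, produces a causal control. The difference of two causal controls is causal.

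A causal control is *feasible* if $x_{N+1}$ has the prescribed mean $\mu_F$ and covariance $\Sigma_F$. The problem is to minimize

$$J(U)=\mathbb E|U|^2$$

over feasible controls. Our minimizer makes $x_{N+1}$ Gaussian, so it also solves the problem with the stronger constraint $x_{N+1}\sim\mathcal N(\mu_F,\Sigma_F)$.

### B. System Dynamics

Let $A_{N,k}=A_N\cdots A_k$, with $A_{N,N+1}=I$, and let $B_{N,k}=A_{N,k+1}B_k$. Define

$$\bar A=A_{N,0},\qquad \bar B=\begin{bmatrix}B_{N,0}&\cdots&B_{N,N}\end{bmatrix},\qquad \Gamma_k=\sum_{j=k}^NB_{N,j}B_{N,j}^\top,\qquad \Gamma_{N+1}=0 .$$

As in [1], the system is assumed *controllable* throughout, that is, $\Gamma_0=\bar B\bar B^\top\succ0$. We write $\Theta=\Gamma_0^{-1}$.

Let $y_0=x_0-\mu_0$ and, for $k=1,\dots,N+1$,

$$y_k=x_k-A_{k-1}x_{k-1}-B_{k-1}u_{k-1}=G_{k-1}w_{k-1}.$$

These vectors are independent, centered and Gaussian. They do not depend on the control, and $y_k$ is known to the controller at step $k$. Iterating (1) gives

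$$x_{N+1}=\bar A\mu_0+\sum_{i=0}^{N+1}A_{N,i}\,y_i+\bar BU. \tag{3}$$

## III. Optimal Covariance Steering

### A. Steering the Mean and the Covariance

Let $\Lambda$ be a symmetric matrix for which every $I+\Gamma_k\Lambda$ is invertible. Set

$$\Phi_k=(I+\Gamma_k\Lambda)^{-1}A_{N,k},\qquad z_k=\sum_{i=0}^k\Phi_iy_i,\qquad \nu=\Theta(\mu_F-\bar A\mu_0). \tag{4}$$

The controller $U^\Lambda$ of [1, (39)–(40)] is

$$u_k^\Lambda=B_{N,k}^\top(\nu-\Lambda z_k). \tag{5}$$

It is causal, because $z_k$ depends only on $x_0,w_0,\dots,w_{k-1}$. Since $\Phi_{N+1}=I$, the centered Gaussian vector $z=z_{N+1}$ has covariance

$$\Sigma(\Lambda)=\Phi_0\Sigma_0\Phi_0^\top+\sum_{k=1}^N\Phi_kG_{k-1}G_{k-1}^\top\Phi_k^\top+G_NG_N^\top .$$

The matrix equation [1, (38)] is

$$\Sigma(\Lambda)=\Sigma_F. \tag{6}$$

By a solution of (6) we always mean a symmetric $\Lambda$ for which the inverses in (4) exist.

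Call a symmetric $\Lambda$ *admissible* if

$$I+\bar B^\top\Lambda\bar B\succ0. \tag{7}$$

This is condition [1, (44)] for $i=0$. The matrices in [1, (44)] for the other indices $i$ are trailing principal submatrices of (7), so (7) is equivalent to the whole family of conditions. Their determinants equal $\det(I+\Gamma_i\Lambda)$, so the inverses in (4) exist for every admissible $\Lambda$.

For a control $U$, write $\Sigma_U=\mathbb E[(x_{N+1}-\mu_F)(x_{N+1}-\mu_F)^\top]$.

**Proposition 1.** *Let $\Lambda$ be symmetric, with the inverses in (4) defined. Under $U^\Lambda$ the terminal state is $\mu_F+z$. For every causal $U$ with $\mathbb E[x_{N+1}]=\mu_F$, the difference $\delta=U-U^\Lambda$ satisfies*

$$J(U)+\mathrm{Tr}[\Lambda\Sigma_U]=J(U^\Lambda)+\mathrm{Tr}[\Lambda\Sigma(\Lambda)]+\mathbb E\big[\delta^\top(I+\bar B^\top\Lambda\bar B)\delta\big]. \tag{8}$$

*If $\nu=0$, then (8) holds for every causal $U$.*

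*Proof.* Exchanging the sums over $k$ and $i$ gives $\bar BU^\Lambda=\Gamma_0\nu-\sum_i\Gamma_i\Lambda\Phi_iy_i$. By (4), $A_{N,i}-\Gamma_i\Lambda\Phi_i=\Phi_i$. Hence (3) gives the terminal state $\mu_F+z$ under $U^\Lambda$, and $\mu_F+z+e$ under $U$, where $e=\bar B\delta$.

The vector $z-z_k$ is linear in $w_k,\dots,w_N$, so $\mathbb E[\delta_k(z-z_k)^\top]=0$ by (2). We may therefore replace $z_k$ by $z$ in the following sum:

$$\mathbb E[\delta^\top U^\Lambda]=\sum_{k=0}^N\mathbb E\big[(B_{N,k}\delta_k)^\top(\nu-\Lambda z_k)\big]=\mathbb E[e^\top(\nu-\Lambda z)]=-\mathbb E[e^\top\Lambda z].$$

The last step holds because $\mathbb E[e]=0$ or $\nu=0$. Expanding $|U^\Lambda+\delta|^2$ and $(z+e)^\top\Lambda(z+e)$ now gives

$$\begin{aligned}
J(U)&=J(U^\Lambda)-2\,\mathbb E[e^\top\Lambda z]+\mathbb E|\delta|^2,\\
\mathrm{Tr}[\Lambda\Sigma_U]&=\mathrm{Tr}[\Lambda\Sigma(\Lambda)]+2\,\mathbb E[e^\top\Lambda z]+\mathbb E[e^\top\Lambda e].
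\end{aligned}$$

The sum of these two equations is (8). ∎

**Theorem 1** (cf. [1, Theorem 1]). *Let the system (1) be controllable, let $\mu_0,\mu_F$ be arbitrary, and let $\Sigma_0\succeq0$ and $\Sigma_F\succeq0$. If $\Lambda$ solves (6), then the controller (5) gives $x_{N+1}\sim\mathcal N(\mu_F,\Sigma_F)$, and every feasible $U$ satisfies*

$$J(U)-J(U^\Lambda)=\mathbb E\big[(U-U^\Lambda)^\top(I+\bar B^\top\Lambda\bar B)(U-U^\Lambda)\big]. \tag{9}$$

*If $\Lambda$ also satisfies (7), then $U^\Lambda$ minimizes $J$ over all feasible controls, and every minimizer equals $U^\Lambda$ almost surely.*

*Proof.* The terminal state $\mu_F+z$ is Gaussian with covariance $\Sigma(\Lambda)=\Sigma_F$. For feasible $U$, both traces in (8) equal $\mathrm{Tr}[\Lambda\Sigma_F]$, which gives (9). Under (7), the right-hand side of (9) is positive unless $U=U^\Lambda$ almost surely. ∎

This completes the proof of the theorem of [1]. The version that counts only the covariance part $\mathbb E|U-\mathbb EU|^2$ of the cost follows by applying (9) to the feasible control $U-\mathbb EU+\mathbb EU^\Lambda$.

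### B. Existence of the Multiplier

Theorem 1, like the theorem in [1], starts from a solution of (6). The next result is not needed for its proof. It shows that, for nonsingular data, (8) also produces the solution.

We first rewrite (7). Any vector of inputs splits as $U=\bar B^\top\Theta a+U'$, where $a=\bar BU$ and $\bar BU'=0$. Then

$$U^\top(I+\bar B^\top\Lambda\bar B)U=|U'|^2+a^\top(\Lambda+\Theta)a .$$

Since $\bar B$ is onto, $\Lambda$ is admissible exactly when $M=\Lambda+\Theta\succ0$. Also $I+\Gamma_0\Lambda=\Gamma_0M$, so whenever $\Phi_0$ is defined,

$$\Phi_0=M^{-1}\Theta\bar A. \tag{10}$$

**Theorem 2.** *Let the system (1) be controllable, with $\Sigma_0\succ0$ and every $A_k$ invertible. The following are equivalent.*

*(i) Equation (6) has an admissible solution.*

*(ii) Equation (6) has a solution.*

*(iii) There are matrices $K_1,\dots,K_N\in\mathbb R^{n\times n}$ such that*

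$$S:=G_NG_N^\top+\sum_{i=1}^N(A_{N,i}+\Gamma_iK_i)G_{i-1}G_{i-1}^\top(A_{N,i}+\Gamma_iK_i)^\top\prec\Sigma_F .$$

*In that case the admissible solution is unique, and no other solution of (6) gives an optimal controller.*

*Proof.* Clearly (i) implies (ii). Given (ii), take $K_i=-\Lambda\Phi_i$. Then $\Sigma_F-S=\Phi_0\Sigma_0\Phi_0^\top\succ0$, which is (iii).

Assume (iii). The means do not enter (6), so take $\mu_0=\mu_F=0$. On the open set of admissible matrices, which contains $0$, define the continuous function

$$g(\Lambda)=J(U^\Lambda)+\mathrm{Tr}[\Lambda(\Sigma(\Lambda)-\Sigma_F)].$$

By (8), every causal $U$ satisfies

$$g(\Lambda)\le J(U)+\mathrm{Tr}[\Lambda(\Sigma_U-\Sigma_F)]. \tag{11}$$

*The function $g$ has a maximum.* Apply (11) to the control

$$u_k=B_{N,k}^\top\Big(\Theta(\Phi_0-\bar A)y_0+\sum_{i=1}^kK_iy_i\Big).$$

By (3) and the independence of the $y_i$, it has

$$\Sigma_U=\Phi_0\Sigma_0\Phi_0^\top+S,\qquad J(U)=\mathrm{Tr}[(\Phi_0-\bar A)^\top\Theta(\Phi_0-\bar A)\Sigma_0]+c_1,$$

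where $c_1$ does not depend on $\Lambda$. By (10),

$$(\Phi_0-\bar A)^\top\Theta(\Phi_0-\bar A)+\Phi_0^\top\Lambda\Phi_0=\bar A^\top\Theta\bar A-\bar A^\top\Theta M^{-1}\Theta\bar A .$$

Put $C=\Theta\bar A\Sigma_0\bar A^\top\Theta\succ0$ and $R=\Sigma_F-S\succ0$. Then (11) becomes

$$g(\Lambda)\le c-\mathrm{Tr}[M^{-1}C]-\mathrm{Tr}[MR],$$

with $c$ independent of $\Lambda$. Thus $g(\Lambda)\ge g(0)$ forces $\varepsilon I\preceq M\preceq\varepsilon^{-1}I$ for a fixed $\varepsilon>0$. These bounds define a compact set of admissible matrices, so $g$ attains its maximum at some admissible $\Lambda_*$.

*The maximizer solves (6).* For any admissible $\Lambda$, apply (11) at $\Lambda_*$ to the control $U^\Lambda$:

$$g(\Lambda)\le g(\Lambda_*)\le g(\Lambda)-\mathrm{Tr}[(\Lambda-\Lambda_*)(\Sigma(\Lambda)-\Sigma_F)].$$

The last trace is therefore nonpositive. Take $\Lambda=\Lambda_*+tD$, with $D=\Sigma(\Lambda_*)-\Sigma_F$ and small $t>0$. Dividing by $t$ and letting $t\downarrow0$ gives $\mathrm{Tr}[D^2]\le0$. Hence $D=0$, which proves (i).

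*Uniqueness.* For arbitrary means, let $\Lambda$ be a solution of (6) whose controller is optimal; this includes every admissible solution. By Theorem 1, $U^\Lambda=U^{\Lambda_*}$ almost surely, so the two terminal states agree. Their cross-covariances with $y_0$ then agree, and (10) gives

$$(\Lambda+\Theta)^{-1}\Theta\bar A\Sigma_0=(\Lambda_*+\Theta)^{-1}\Theta\bar A\Sigma_0 .$$

Since $\Theta\bar A\Sigma_0$ is invertible, $\Lambda=\Lambda_*$. ∎

The range condition of [6, Assumption 3] reads $\operatorname{range}(A_{N,i}G_{i-1})\subseteq\operatorname{range}\Gamma_i$ for $i=1,\dots,N$. When it holds, the choice $K_i=-\Gamma_i^+A_{N,i}$, where $\Gamma_i^+$ is the pseudoinverse, gives $S=G_NG_N^\top$. Condition (iii) then reduces to $\Sigma_F\succ G_NG_N^\top$, which is the hypothesis on the target in [6, Theorem 1].

## IV. Relation with LQG

The link with LQG control found in [1, Section IV] also follows without a Riccati equation.

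**Corollary 1.** *Let the system (1) be controllable and let $\Lambda$ be admissible. The controller (5) is the state feedback*

$$u_k^\Lambda=B_{N,k}^\top\big(\nu-\Lambda\Phi_k(x_k-\mathbb E[x_k])\big).$$

*If $\mu_0=\mu_F=0$, it is the almost surely unique causal minimizer of $\mathbb E\big[|U|^2+x_{N+1}^\top\Lambda x_{N+1}\big]$.*

*Proof.* The second claim is (8) with $\nu=0$. For the first, put $\tilde x_k=x_k-\mathbb E[x_k]$. By (4) and (5), it suffices to show that $A_{N,k}\tilde x_k=(I+\Gamma_k\Lambda)z_k$. This holds for $k=0$. If it holds for $k$, then (1) and (5) give

$$\begin{aligned}
A_{N,k+1}\tilde x_{k+1}&=(I+\Gamma_k\Lambda)z_k-B_{N,k}B_{N,k}^\top\Lambda z_k+A_{N,k+1}y_{k+1}\\
&=(I+\Gamma_{k+1}\Lambda)(z_k+\Phi_{k+1}y_{k+1}),
\end{aligned}$$

which is the claim for $k+1$. ∎

## V. Numerical Examples

Two scalar examples with zero means show why (7) is needed.

### A. Example: A Solution That Is Not Optimal

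Let $N=0$, $A_0=B_0=1$, $G_0=0$ and $\Sigma_0=\Sigma_F=1$. Equation (6) is $(1+\Lambda)^{-2}=1$. The admissible solution $\Lambda=0$ gives $u_0=0$, at no cost. The other solution, $\Lambda=-2$, gives $u_0=-2x_0$, at cost $4$. Thus (6) alone does not identify the optimum.

### B. Example: No Solution Is Optimal

Let $N=1$, $A_0=G_1=0$, $A_1=B_0=B_1=G_0=1$, $\Sigma_0=1$ and $\Sigma_F=9$. Here $\Phi_0=0$, and (6) is $(1+\Lambda)^{-2}=9$. Its solutions $-2/3$ and $-4/3$ both violate (7), which reads $\Lambda>-1/2$. They give $u_0=0$, with $u_1=2w_0$ and $u_1=-4w_0$ respectively, at costs $4$ and $16$.

The linear feedback $u_0=\tfrac{\sqrt5}{2}x_0$, $u_1=x_1$ gives $x_2=\sqrt5\,x_0+2w_0\sim\mathcal N(0,9)$ at cost $7/2$. So no solution of (6) is optimal, even among linear laws. The example also shows that the invertibility of the $A_k$ cannot be dropped from Theorem 2.

## VI. Conclusions

For a controllable system, the optimality of the controller of [1] follows from the single identity (8), given a solution of (6) that satisfies the second-order condition. The identity covers singular data and all causal competitors, and it yields uniqueness of the control and the LQG interpretation. With nonsingular state matrices and initial covariance, it also determines exactly when the multiplier exists. For singular data, existence of an admissible multiplier remains a hypothesis, and it can fail.
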